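\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\def\X{\mathcal X}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\S{\mathcal S}
\def\Sp{{\mathcal S}^+}
\def\E{\mathbb E}
\def\P{\mathbb P}

\newtheorem{theorem}{Theorem}

\title{Overlapping prefixes show that no predictor works for all processes
that have a consistent stationary ergodic predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential predictor assigns probabilities to each symbol of a sequence
after seeing the preceding ones. Can one predictor be consistent on every
source on which some stationary ergodic predictor is consistent?
D.~Ryabko and B.~Ryabko showed that it cannot, by constructing a Markov
chain with infinitely many states and proving it positive recurrent.
We give a simpler proof. At each point of the time axis write a prefix of a
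given sequence, with i.i.d.\ random lengths, and let earlier prefixes hide
later ones. The resulting process is automatically stationary and ergodic,
and one application of independence shows that it predicts the sequence.
The same argument shows that every process has a consistent stationary
ergodic predictor.
\end{abstract}

\section{Introduction}
An unknown source $\mu$ emits symbols $x_1,x_2,\dots$, and before each symbol
is revealed a forecaster has to announce its distribution. Multiplying the
forecasts gives a probability measure on infinite sequences, so any family
$\S$ of measures can be read either as a family of sources or as a family
of predictors. The second reading leads to the larger family $\Sp$ of those
sources on which at least one member of $\S$ has vanishing error.

When $\S$ consists of the stationary ergodic measures, no predictor has
vanishing error on all of $\Sp$. This is the main theorem of \cite{RR:15}.
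Its substance is that, for every individual sequence $x$, some stationary
ergodic measure gives the first $n$ symbols of $x$ probability $2^{-o(n)}$.
In this note such a measure is defined by a single formula in terms of
i.i.d.\ variables, and the required probability is that of an intersection
of independent events.

\noindent{\bf Prior work.}
The stationary sources themselves admit a consistent predictor
\cite{BRyabko:88}, and even one that is stationary and ergodic \cite{Xu:98}.
The question about $\Sp$ was raised in \cite{Ryabko:11} and settled in
\cite{RR:15}. That proof, which reappears in \cite[Theorem~6.2]{Ryabko:20},
is the only earlier one known to us. Following \cite{BRyabko:88}, it reads
$x$ along a Markov chain on $\N$ that either advances by one or returns
to~$1$. To make this process stationary, one computes the law of the first
return time, bounds its mean, concludes that the chain is positive recurrent,
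and invokes the existence of a strictly positive stationary distribution.
Ergodicity then rests on the ergodic theorem for such chains. In the proof
below there is no recurrence to verify and no stationary distribution to
find, and the only outside fact is the ergodic theorem for i.i.d.\ sequences.

We take from \cite{RR:15} the reduction to individual sequences, the idea of
reading $x$ at a random index, and the weights $1/k^2$. Letting random
objects hide one another is the idea of Matheron's dead leaves model (see
\cite{BGR:06}). Coverings of the integers by intervals of i.i.d.\ lengths,
and the product formula for the chance that a point is left uncovered, are
also well known \cite{ARS:04,JMZ:11}. The contribution of this note is to
apply them to the prediction problem.

\section{Preliminaries}\label{s:pre}
As in \cite{RR:15}, the alphabet is $\X:=\{0,1\}$. Logarithms are binary,
$\N:=\{1,2,\dots\}$, and $x_{1..n}$ abbreviates $x_1,\dots,x_n$. Write
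$\mathcal P$ for the set of Borel probability measures on $\X^\infty$,
$\mu(w)$ for the $\mu$-probability that the sequence begins with the word
$w$, and $\delta_x$ for the point mass at $x\in\X^\infty$. Conditional
distributions given a word of probability zero are fixed arbitrarily.

The cumulative and the asymptotic average Kullback--Leibler (KL) errors of a
predictor $\rho$ on a source $\mu$ are
\begin{align*}
d_n(\mu,\rho)&:=\E_\mu\log\frac{\mu(x_{1..n})}{\rho(x_{1..n})}\ \ge0,\\
d(\mu,\rho)&:=\liminf_{n\to\infty}\frac1n d_n(\mu,\rho),
\end{align*}
and $\rho$ {\em predicts} $\mu$ if $d(\mu,\rho)=0$. In particular,
$d_n(\delta_x,\rho)=-\log\rho(x_{1..n})$.

A measure $\nu$ is {\em stationary} if it is shift-invariant. It is
{\em stationary ergodic} if, in addition, every word $w$ has limiting
frequency $\nu(w)$ almost surely.

We use the textbook fact that {\em if $(U_i)_{i\in\Z}$ are i.i.d.\ and $f$
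is a measurable $\X$-valued function, then the process
$X_t:=f(U_{t-1},U_{t-2},\dots)$ is stationary ergodic}
\cite[Theorems~36.4 and~24.1]{Billingsley:95}. (The frequency of a word $w$
of length $m$ is given by the ergodic theorem for $(U_i)$, applied to the
indicator of $\{X_{1..m}=w\}$.)

\section{Main result}
With $\S\subset\mathcal P$ standing for the stationary ergodic measures,
put\footnote{The displayed definition in \cite{RR:15} has the arguments of
$d$ interchanged. The order used here, with $\nu$ predicting $\mu$, is the
one in the abstract, the introduction and the proof of that paper.}
$$
\Sp:=\{\mu\in\mathcal P:\ d(\mu,\nu)=0\text{ for some }\nu\in\S\}.
$$

\begin{theorem}[\cite{RR:15}]\label{th:main}
Every $\rho\in\mathcal P$ satisfies $d(\mu,\rho)\ge1$ for some $\mu\in\Sp$.
\end{theorem}

\begin{proof}
Choose $x_1,x_2,\dots$ successively so that $\rho(x_n|x_{1..n-1})\le1/2$.
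Then $d_n(\delta_x,\rho)\ge n$ for all $n$, so it suffices to find
$\nu\in\S$ that predicts $\delta_x$.

Let $(L_i)_{i\in\Z}$ be i.i.d.\ positive integers with
$\P(L_i\ge k)=1/k^2$ for $k\in\N$. For each $i$, write the word $x_{1..L_i}$
in the cells $i+1,\dots,i+L_i$; where words overlap, the one that starts
first is visible. That is, cell $t$ shows
$$
X_t:=x_{K_t},\qquad K_t:=\sup\{k\in\N: L_{t-k}\ge k\}.
$$
(The set always contains $1$, and we put $x_\infty:=0$.) Since $X_t$ is a
fixed measurable function of $L_{t-1},L_{t-2},\dots$, the law $\nu$ of
$X_1,X_2,\dots$ is stationary ergodic.

Let $E_n$ be the event that $L_0\ge n$ and $L_{-j}\le j$ for all $j\ge1$.
On $E_n$, the word that starts in cell $1$ reaches cell $n$, and all earlier
words end before cell $1$. Thus $K_t=t$ for $1\le t\le n$, and
$X_{1..n}=x_{1..n}$. By independence,
$$
\nu(x_{1..n})\ge\P(E_n)
=\frac1{n^2}\prod_{j=1}^\infty\Big(1-\frac1{(j+1)^2}\Big)=\frac1{2n^2},
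$$
since the factors $\frac{j}{j+1}\cdot\frac{j+2}{j+1}$ telescope. Hence
$d_n(\delta_x,\nu)\le1+2\log n$, and $\nu$ predicts $\delta_x$.
\end{proof}

The remarks that follow are not needed for Theorem~\ref{th:main}.

\subsection{Other families of measures, and tightness of the bound}
The proof gives more than the point masses: in fact $\Sp=\mathcal P$.
Given any $\mu\in\mathcal P$, take sequences $Y^i$, $i\in\Z$, with law
$\mu$, independent of each other and of the lengths. Write $Y^i_{1..L_i}$ in
place of $x_{1..L_i}$, so that $X_t:=Y^{t-K_t}_{K_t}$ (and $X_t:=0$ if
$K_t=\infty$). This is a fixed function of the i.i.d.\ pairs
$(L_{t-k},Y^{t-k})$, $k\in\N$, so the law $\nu$ of the process is again in
$\S$. The event $E_n$ is independent of $Y^0$, and on it
$X_{1..n}=Y^0_{1..n}$. Therefore
\begin{equation}\label{eq:dom}
\nu(w)\ge\frac{\mu(w)}{2n^2}\quad\text{for all $n\in\N$ and $w\in\X^n$},
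\end{equation}
whence $d_n(\mu,\nu)\le1+2\log n$. If $\mu$ is the predictor of
\cite{BRyabko:88}, which predicts every stationary source, then
by \eqref{eq:dom} so does $\nu$. This recovers the result of \cite{Xu:98}
mentioned above.

It is observed in \cite{RR:15} that the theorem stays true when $\S$ is
reduced to hidden Markov processes with countably many states. The measure
in the proof of Theorem~\ref{th:main} is of this kind too. Indeed, the set
$$
Z_t:=\{(k,L_{t-k}): k\in\N,\ L_{t-k}\ge k\}
$$
has expected size $\sum_k k^{-2}<\infty$, so almost surely it is one of the
countably many finite subsets of $\N^2$. Moreover,
$$
Z_{t+1}=\{(1,L_t)\}\cup\{(k+1,l):(k,l)\in Z_t,\ k<l\},
$$
where $L_t$ is independent of $(Z_s)_{s\le t}$. So $(Z_t)$ is a stationary
Markov chain, and $X_t$ is a function of $Z_t$.

Finally, the logarithmic order of the error cannot be improved. Let
$x=1000\dots$ and let $\nu$ be stationary. The $n$ events ``the word
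$x_{1..n}$ occurs starting at position $i$,'' $1\le i\le n$, are disjoint,
and each has probability $\nu(x_{1..n})$. Hence
$d_n(\delta_x,\nu)\ge\log n$.

\subsection{Other ways to measure the error}
Both $d_n(\delta_x,\rho)\ge n$ and $d_n(\delta_x,\nu)\le1+2\log n$ hold for
every $n$, and the source is deterministic. So Theorem~\ref{th:main} is
unaffected if the lower limit in $d$ is replaced by the upper limit, or
expected error by almost sure error.

The theorem also holds for the time-averaged absolute and squared errors,
with $1/2$ and $1/4$ in place of $1$. Indeed,
$1-\rho(x_t|x_{1..t-1})\ge1/2$ for every $t$, whereas the forecasts
$p_t:=\nu(x_t|x_{1..t-1})$ satisfy
$$
\sum_{t=1}^n(1-p_t)^2\le\sum_{t=1}^n(1-p_t)
\le-\sum_{t=1}^n\ln p_t\le\ln(2n^2).
$$
An informal closing remark of \cite{RR:15} also mentions errors that are
not averaged over time. That variant is not part of the theorem, and we make
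no claim about it.

\end{document}
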